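# Multifractal almost sure central limit theorems and applications to the sampling step of fractional Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix one path of an ergodic fractional Ornstein–Uhlenbeck process and ask for which constant sampling steps its drift estimators satisfy the almost sure central limit theorem (ASCLT). For Hurst index $H<3/4$ we treat the moment estimator, and the least squares estimator centred at its limit. Almost surely, the ASCLT holds for almost every step and fails on a residual set of full Hausdorff dimension. Simultaneously for all laws $\mu$ and all open intervals, the steps at which the logarithmic averages converge to $\mu$ form a set of dimension $1-I_r(\mu)$, which is empty when this number is negative. Here $r$ is the supremum over the interval of the fraction of the asymptotic variance due to sampling, and $I_r$ is a conditional Donsker–Varadhan functional. For the discretization error of the moment estimator, the same holds for every $H\in(0,1)$ with $r=1$. These results come from a general theorem, which also covers random cosine sums with centred i.i.d. coefficients of unit variance.

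**Key words:** Almost sure limit theorem; fractional Ornstein–Uhlenbeck process; discrete observations; Hausdorff dimension; quenched large deviations.

## 1. Introduction

The ASCLT goes back to Brosamler [4] and Schatte [21]; see also Lacey and Philipp [15]. A sequence $(G_n)$ satisfies it if its logarithmic averages
$$L_n=\Big(\sum_{k\le n}\frac1k\Big)^{-1}\sum_{k\le n}\frac1k\,\delta_{G_k}\tag{1}$$
converge weakly, almost surely, to $\gamma=\mathcal N(0,1)$. Criteria for Gaussian functionals were given by Bercu, Nourdin and Taqqu [2] and by Maini, Rossi and Zheng [16]. Cénac and Es-Sebaiy [5] showed that the ASCLT passes to ratios. They applied this to drift estimation for
$$X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t,\qquad\theta>0,\tag{2}$$
where $B$ is a fractional Brownian motion with Hurst index $H$.

In these results the observation scheme is fixed first, and a null set of paths is then discarded. But an ASCLT describes a single path, and one path can be sampled with any step $\Delta$. Our aim is to determine what the logarithmic averages do along that path at every step.

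*For the estimators*, assume $H<3/4$. Let $L_n(\Delta)$ be the averages (1) of the standardized errors, and let $\rho(\Delta)\in(0,1]$ be the fraction of the asymptotic variance due to sampling. We prove (Theorem 14) that, almost surely, for all open intervals $J$ and all laws $\mu$,
$$\dim\{\Delta\in J:\ L_n(\Delta)\to\mu\}=1-I_r(\mu),\qquad r=\sup_J\rho ,$$
the set being empty if $I_r(\mu)>1$. The functional $I_r$ is defined in Section 2 and does not depend on the model. For example, $I_r(\mathcal N(m,1))=m^2/(8r)$.

Two consequences follow. No step takes a limit point of $L_n(\Delta)$ further than $\sqrt{8\rho(\Delta)}$ from $\gamma$ in Wasserstein distance. On the other hand, every bias of $m$ standard errors with $m^2<8r$ is realized in the limit by some steps in $J$.

*For the discretization error*, that is, the difference between the sampled and the continuous moment estimators, every $H\in(0,1)$ is allowed and $r=1$. The functional $I_1$ is one eighth of the Fisher information relative to $\gamma$.

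The mechanism is visible in Poisson's summation formula:
$$\Delta\sum_{k\Delta\le T}Y_{k\Delta}\approx\int_0^TY_s\,ds+\sum_{j\ne0}\int_0^TY_s\,e^{2\pi ijs/\Delta}\,ds .$$
The first term is common to all steps. The second decorrelates when $1/\Delta$ moves by much more than $1/T$. In logarithmic time the errors therefore resemble a branching process in a common random environment. A direct first moment count suggests the dimension $1-I_1(\mu)$, and this is in general too large when $r<1$.

Large deviations for the ASCLT of a single sequence are due to Heck [11] and to March and Seppäläinen [17]. Conditional large deviations were studied by Comets [7]. Dimensions of exceptional sets have been computed for Brownian motion by Orey and Taylor [20], for branching random walks by Attia and Barral [1], and in a random environment by Huang, Wang and Wang [14]. Our final concatenation step is in the spirit of [1].

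The branching structure of random trigonometric sums appears in Dvoretzky and Erdős [9]. Michelen and Sawhney [19] combine it with the large sieve and a second moment method, and our estimate (8) plays the role of the large sieve. Our argument needs neither a rate in the central limit theorem nor independence between different branches. Instead we show that the Gaussian picture fails at only a small proportion of scales along *every* branch.

Section 2 introduces $I_r$. Section 3 proves the general theorem. Section 4 applies it to sampled stationary processes, and then to (2).

## 2. Preliminaries

Let $\mathcal B_k$ be the set of $k$-Lipschitz functions on $\mathbb R$ bounded by $k$. For a signed measure $\nu$ put $\|\nu\|=\sup_{\varphi\in\mathcal B_1}|\nu(\varphi)|$. The distance $d(\mu,\mu')=\|\mu-\mu'\|$ metrizes weak convergence of probability measures. For $w\in\mathbb H_R=L^2[1,R]$ set
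$$\mathcal L_R(w)=\frac1{\log R}\int_1^R\delta_{w(t)/\sqrt t}\,\frac{dt}t .$$
The map $\mathcal L_R$ is Lipschitz for $d$.

Let $\beta,\beta'$ be independent Brownian motions that start from $0$ at time $1$. We write $E'$ and $P'$ for integration over $\beta'$ alone. For $r\in(0,1]$ let $\beta^r=\sqrt{1-r}\,\beta+\sqrt r\,\beta'$. For bounded Lipschitz $\varphi$ define
$$\Lambda_{r,R}(\varphi)=\frac1{\log R}\,E\log E'\exp\int_1^R\varphi\Big(\frac{\beta^r_t}{\sqrt t}\Big)\frac{dt}t,\qquad \Lambda_r=\lim_{R\to\infty}\Lambda_{r,R},$$
and
$$I_r(\mu)=\sup_\varphi\{\mu(\varphi)-\Lambda_r(\varphi)\}.$$

**Lemma 1.**

(i) *The limit exists, and $|\Lambda_{r,R}-\Lambda_r|\le C_k/\sqrt{\log R}$ on $\mathcal B_k$ for $R\ge e$ and all $r$.*

(ii) *$I_r$ is convex and $I_r(\gamma)=0$. If $r\le r'$, then $\Lambda_r\le\Lambda_{r'}$ and $I_{r'}\le I_r\le(r'/r)I_{r'}$.*

(iii) *If $\varphi$ is $a$-Lipschitz, then $\Lambda_r(\varphi)\le\gamma(\varphi)+2ra^2$. Hence $I_r(\mu)\ge W_1(\mu,\gamma)^2/(8r)$.*

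(iv) *$I_1(\mu)=\frac12\int|(\sqrt f)'|^2d\gamma$ if $\mu=f\gamma$ with $\sqrt f\in H^1(\gamma)$, and $I_1(\mu)=\infty$ otherwise. In particular,*
$$I_1(\mathcal N(m,s^2))=\frac{m^2+(s-1/s)^2}8,\qquad I_r(\mathcal N(m,1))=\frac{m^2}{8r}.$$

**Proof.** (i) For a path with $w(1)=0$, let $w_j(s)=R^{-j/2}(w(R^js)-w(R^j))$, $s\in[1,R]$. Since $w(R^i)=\sum_{j<i}R^{j/2}w_j(R)$,
$$\Big\|\log R^n\,\mathcal L_{R^n}(w)-\log R\sum_{j<n}\mathcal L_R(w_j)\Big\|\le2\sum_{j<n}\frac{|w_j(R)|}{\sqrt R}.\tag{3}$$
Take $w=\beta^r$. Let $F_1,F_2$ be the integrals of $\varphi\in\mathcal B_k$ against the two measures on the left, in either order. Both are bounded by $kn\log R$. The variables $w_j(R)/\sqrt R$ are independent centred Gaussians of variance less than one. Hölder's inequality with exponents $1/(1-\varepsilon)$ and $1/\varepsilon$, followed by Jensen's inequality, gives
$$E\log E'e^{F_1}\le E\log E'e^{F_2}+2\varepsilon kn\log R+C_kn/\varepsilon .$$
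With $\varepsilon=1/(2\sqrt{\log R})$ we get $|\Lambda_{r,R^n}-\Lambda_{r,R}|\le C_k/\sqrt{\log R}$. As $\log R\,\Lambda_{r,R}(\varphi)$ is $k$-Lipschitz in $\log R$, (i) follows.

(ii) Convexity is clear. Jensen's inequality gives $\Lambda_r(\varphi)\ge\gamma(\varphi)$, so $I_r(\gamma)=0$. For $r<r'$, take a third Brownian motion $\beta''$ and define a Brownian motion $\tilde\beta$ by
$$\sqrt{1-r}\,\tilde\beta=\sqrt{1-r'}\,\beta+\sqrt{r'-r}\,\beta''.\tag{4}$$
Jensen's inequality in $\beta''$ gives $\Lambda_r\le\Lambda_{r'}$.

Borell's reverse hypercontractive inequality [3], with exponents $0$ and $q\in(0,1)$, states that for bounded $F$,
$$E\log E'e^{F(\sqrt{1-q}\,\beta''+\sqrt q\,\beta')}\ge q^{-1}\log E'e^{qF(\beta')}.$$
Apply it conditionally on $\beta$, with $q=r/r'$. This gives $\Lambda_r(\varphi)\ge q^{-1}\Lambda_{r'}(q\varphi)$, hence $I_r\le q^{-1}I_{r'}$.

(iii) As a function of $\beta'$, the exponent in $\Lambda_{r,R}$ has squared Cameron–Martin Lipschitz constant at most $\int_1^R4a^2r\,ds/s$. Gaussian concentration gives the first bound. Optimizing over $\varphi$ gives the second.

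(iv) The process $e^{-s/2}\beta'(e^s)$ is an Ornstein–Uhlenbeck process with Dirichlet form $\frac12\int|g'|^2d\gamma$. The Donsker–Varadhan formula (see [8]) states that $\Lambda_1$ is the Legendre transform of the convex, lower semicontinuous functional in (iv). Convex duality identifies $I_1$. The last formula follows from (ii) and (iii). ∎

**Lemma 2.** *Let $h=I_{r_0}(\mu)<\infty$ and $\varepsilon>0$. For all large $R$ and all $r\in[r_0,1]$,*
$$P\Big(P'\big(d(\mathcal L_R(\beta^r),\mu)<\varepsilon\big)\ge2R^{-h-\varepsilon}\Big)\ge1-\varepsilon .$$

**Proof.** First let $r=r_0$, and put $\delta=\varepsilon/4$, $k=(h+\delta)/\delta$ and $R_0=e^\ell$. Consider the laws $Q$ of $(\beta,\beta')$ on $[1,R_0]$ that have finite relative entropy $\mathrm{Ent}(Q)$ with respect to $P$, and under which $\beta$ is a Brownian motion. Write $\bar Q=E_Q\mathcal L_{R_0}(\beta^r)$. The Gibbs variational principle, applied conditionally on $\beta$, gives
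$$\Lambda_{r,R_0}(\varphi)=\sup_Q\{\bar Q(\varphi)-\mathrm{Ent}(Q)/\ell\}.$$
The function $\mathrm{Ent}(Q)/\ell+(\mu-\bar Q)(\varphi)$ is convex in $Q$. It is affine and continuous in $\varphi\in\mathcal B_k$, and $\mathcal B_k$ is compact for locally uniform convergence. By the minimax theorem [10],
$$\inf_Q\{\mathrm{Ent}(Q)/\ell+k\,d(\bar Q,\mu)\}=\sup_{\varphi\in\mathcal B_k}\{\mu(\varphi)-\Lambda_{r,R_0}(\varphi)\}\le h+C_k/\sqrt\ell .$$
For large $\ell$ there is thus a $Q$ with $\mathrm{Ent}(Q)\le(h+\delta)\ell$ and $d(\bar Q,\mu)\le\delta$. For $N=\beta^r(R_0)/\sqrt{R_0}$, the entropy inequality gives $E_QN^2\le4(\mathrm{Ent}(Q)+1)$. So we may also assume $2E_Q|N|\le\delta\ell$.

Let $Q_n$ be the law on $[1,R_0^n]$ whose $n$ rescaled blocks are independent with law $Q$. By (3) and the law of large numbers, the event
$$\Omega_n=\{d(\mathcal L_{R_0^n}(\beta^r),\mu)<3\delta,\ \ dQ_n/dP\le R_0^{n(h+2\delta)}\}$$
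has $Q_n$-probability tending to one. The law of $\beta$ is the same under $Q_n$ and $P$. Hence, with probability tending to one, $Q_n(\Omega_n\mid\beta)\ge1/2$, and then $P'(\Omega_n)\ge\frac12R_0^{-n(h+2\delta)}$.

For $R_0^n\le R\le R_0^{n+1}$ we have $d(\mathcal L_R,\mathcal L_{R_0^n})\le2/n$. Let $p_r(\beta)$ be the inner probability in the statement. We have shown that $P(p_{r_0}<4R^{-h-\varepsilon})\to0$.

For $r>r_0$, (4) applied to the pair $r_0<r$ gives $p_r(\beta)=E[p_{r_0}(\tilde\beta)\mid\beta]$. Markov's inequality yields $P(p_r<a/2)\le2P(p_{r_0}<a)$ for every $a>0$. ∎

We now name the conclusion of our theorems. Let $O$ be an open interval. Let $L_T(x)$, $x\in O$, be probability measures indexed by a real or integer $T\to\infty$. Write $\mathrm{Lim}(x)$ for the set of their weak limit points, and $\mathcal E(\mu)=\{x:L_T(x)\to\mu\}$. We set $\dim\emptyset=0$.

**Definition 3.** Let $\rho:O\to(0,1]$ be continuous. The family has *property* $\mathrm{MF}(\rho)$ if the following hold for all laws $\mu$ and all nonempty open intervals $J\subset O$.

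(a) For every $x$, $L_T(x)$ is tight as $T\to\infty$, and $\mathrm{Lim}(x)\subset\{I_{\rho(x)}\le1\}$.

(b) $\mathrm{Lim}(x)=\{\gamma\}$ for Lebesgue-almost every $x$, and $\mathrm{Lim}(x)=\{I_{\rho(x)}\le1\}$ for a residual set of $x$.

(c) If $r=\sup_J\rho$ and $I_r(\mu)\le1$, the Hausdorff and packing dimensions satisfy
$$\dim_{\rm H}(\mathcal E(\mu)\cap J)=\dim_{\rm P}(\mathcal E(\mu)\cap J)=\dim_{\rm H}\{x\in J:\mu\in\mathrm{Lim}(x)\}=1-I_r(\mu).$$

(d) If $I_{\rho(x)}(\mu)\le1$ for all $x\in J$, then $\mathcal E(\mu)\cap J\neq\emptyset$.

**Remark 4.** Suppose that the averages (1) of $(G_n)$ are tight, $u_n\to1$ and $u_n'\to0$. For $\varphi\in\mathcal B_1$,
$$|\varphi(G_n/u_n+u_n')-\varphi(G_n)|\le\min\big(2,\,o(1)(1+|G_n|)\big).$$
So the averages of $G_n/u_n+u'_n$ are tight and have the same limit points. This is the pathwise content of the ratio and sum theorems of [5]. Such perturbations therefore preserve $\mathrm{MF}(\rho)$. So does the change of variable $x\mapsto1/x$ on $(0,\infty)$.

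## 3. Almost sure central limit theorems at every parameter

Let $t\mapsto(A(t,\cdot),D(t,\cdot))$ be a centred càdlàg process with values in $C(O)^2$, vanishing at $t=0$. Let $\rho:O\to(0,1]$ be continuous. We assume the following.

**(C1)** The process has independent increments.

**(C2)** There is $\eta\in(0,1]$ such that, for every $p\ge2$ and compact $K\subset O$, uniformly in $t\ge1$ and $x,y\in K$,
$$\|A(t,x)\|_p+\|D(t,x)\|_p\le C\sqrt t,$$
$$\|A(t,x)-A(t,y)\|_p\le C\sqrt t\,|x-y|^\eta,\qquad\|D(t,x)-D(t,y)\|_p\le C\sqrt t\,(t|x-y|)^\eta .$$

**(C3)** For each $x$ there is a probability measure $\varpi_x$ on $[1,\infty)$ with the following property. Whenever $N\to\infty$ and $x_N\to x$, the finite-dimensional laws of
$$(t,u)\mapsto N^{-1/2}(A,D)(Nt,x_N+u/N)$$
converge to those of $(\sqrt{1-\rho(x)}\,U(t),\sqrt{\rho(x)}\,V(t,u))$. Here $U$ is a Brownian motion and $V$ is an independent centred Gaussian field with
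$$E\,V(t,u)V(t',u')=\int_0^{t\wedge t'}\!\!\int\cos(\lambda(u-u')s)\,\varpi_x(d\lambda)\,ds .$$

**Theorem 5.** *Assume (C1)–(C3) and let $S=A+D$. Almost surely, the family $L_T(x)=\mathcal L_T(S(\cdot,x))$ has property $\mathrm{MF}(\rho)$.*

**Corollary 6.** *Let $(\zeta_k)$ be i.i.d. with mean $0$ and variance $1$. Almost surely, the averages (1) of $\sqrt{2/n}\sum_{k\le n}\zeta_k\cos kx$, $x\in(0,\pi)$, have property $\mathrm{MF}(1)$.*

The proof of Theorem 5 rests on five lemmas. We work on a compact interval $K\subset O$ with rational endpoints and length at most one, and put $r_K=\min_K\rho$. An affine change of $x$, with the reciprocal Brownian rescaling of $t$, preserves the hypotheses and the limit points. So we may take $K=[0,1]$.

Let $R\ge4$ be a power of $2$. The *nodes* of generation $i$ are the closed $R$-adic subintervals of $K$ of length $R^{-i}$. A node $z$ of generation $n$ has ancestors $z_1\supset\dots\supset z_n=z$. A node $v$ of generation $i$ has a left endpoint $x_v$ and a time *window* $[N,RN]$, where $N=R^{i-1}$. For $s\in[1,R]$ put
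$$a_v(s)=\frac{A(Ns,x_v)-A(N,x_v)}{\sqrt N},\qquad\xi_v(s)=\frac{D(Ns,x_v)-D(N,x_v)}{\sqrt N}.$$
Also put $r_v=\rho(x_v)$ and $\nu_v=\mathcal L_R(a_v+\xi_v)$.

Suppose that the generation of a node $w$ tends to infinity and $x_w\to x$, and let $r=\rho(x)$. Consider its descendants $v$ at depths $j\le L$, with $L$ fixed, and let $u\in R^{-j}\mathbb Z$ be the relative position of $x_v$ in $w$. Then, jointly and in law in $\mathbb H_R$,
$$(a_v,\xi_v)\longrightarrow(\sqrt{1-r}\,U_j,\ \sqrt r\,V_{j,u}).\tag{5}$$
Here $U_j$ and $V_{j,u}$ are the rescaled increments of $U$ and $V(\cdot,u)$ on $[R^{j-1},R^j]$. Indeed, (C3) gives finite-dimensional convergence. The variances converge by (C2), and they are monotone in time by (C1). Hence step functions approximate the paths in mean square, uniformly in the limit, and (5) follows.

**Lemma 7.** *Let $Y_v$ depend only on the increments in the window of $v$. Assume that $Ee^{Y_v}<\infty$ and that $\limsup Ee^{Y_v}\le e^c$ as the generation of $v$ tends to infinity. Then, almost surely,*
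$$\limsup_n\frac1n\log\sum_z\exp\sum_{i\le n}Y_{z_i}\le c+\log R,$$
*where $z$ runs over generation $n$.*

**Proof.** By (C1), the sum over $z$ has mean at most $R^ne^{cn+o(n)}$. Apply Markov's inequality and the Borel–Cantelli lemma. ∎

**Lemma 8.** *Let $\varepsilon>0$. For every large $R$, almost surely,*
$$\limsup_n\ \max_z\ \sup_{x\in z}\ d\Big(L_{R^n}(x),\frac1n\sum_{i\le n}\nu_{z_i}\Big)\le\varepsilon .$$

**Proof.** Let $v$ have window $[N,RN]$, and put $\tilde S(t,x)=S(t,x)-S(N,x)$. Let $\Theta_v$ be the least number such that, for all $x\in v$ and $t\in[N,RN]$,
$$|\tilde S(t,x)-\tilde S(t,x_v)|\le\Theta_v\sqrt t\,\Big(\frac t{RN}\Big)^{\eta/2},\qquad|\tilde S(RN,x)|\le\Theta_v\sqrt{RN}.$$
For $N\le T\le RN$, (C2), Kolmogorov's continuity estimate and Doob's inequality give
$$\Big\|\sup_{t\le T}\sup_{x\in v}|S(t,x)-S(t,x_v)|\Big\|_p\le C_p\sqrt T\Big(\frac T{RN}\Big)^\eta .$$
Summing over dyadic $T$, we find $\|\Theta_v\|_p\le C_p$, with $C_p$ independent of $v$ and $R$.

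Let $x\in z$ and $t\in[R^{i-1},R^i]$. The difference between $S(t,x)$ and $S(t,x_{z_i})-S(R^{i-1},x_{z_i})$ is at most
$$\Theta_{z_i}\sqrt t\,(t/R^i)^{\eta/2}+\sum_{j<i}\Theta_{z_j}R^{j/2}+|S(1,x)| .$$
The function $\min(2,\cdot)$ is subadditive, and $\int_0^1\min(2,\Theta s^a)\,ds/s\le C_a\log(2+\Theta)$. So $n\log R$ times the distance in the statement is at most
$$C\sup_K|S(1,\cdot)|+C\sum_{i\le n}\log(2+\Theta_{z_i}),$$
where $C$ depends only on $\eta$. Lemma 7 with $Y_v=p\log(2+\Theta_v)$ bounds the upper limit by $C/p+C\log(2+C_p)/\log R$. Choose $p$ large, and then $R$. ∎

The next lemma says that all nearby branches see the same environment.

**Lemma 9.** *Let $\chi$ be bounded and Lipschitz on $[r_K,1]\times\mathbb H_R$. Almost surely,*
$$\max_z\sup_{x\in z}\Big|\frac1n\sum_{i\le n}\chi(r_{z_i},a_{z_i})-E\chi\big(\rho(x),\sqrt{1-\rho(x)}\,\beta\big)\Big|\longrightarrow0 .$$

**Proof.** Define $a_i(y)$ like $a_v$ in generation $i$, with $y$ in place of $x_v$. For fixed $y$ these variables are independent and converge in law to $\sqrt{1-\rho(y)}\,\beta$. So the averages of $\chi(\rho(y),a_i(y))$ converge almost surely to $E\chi(\rho(y),\sqrt{1-\rho(y)}\,\beta)$, for all dyadic $y$.

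For a dyadic interval $K'$, the variables $\sup_{y,y'\in K'}\|a_i(y)-a_i(y')\|_{\mathbb H_R}$ are independent. By (C2) and the Kolmogorov and Doob inequalities, their $L^2$ norms are at most $C_R|K'|^\eta$. Their averages therefore have upper limit at most $C_R|K'|^\eta$ almost surely.

Partition $K$ into short dyadic intervals, and compare each branch with the left endpoint of the interval that contains it. The uniform continuity of $\rho$ completes the proof. ∎

For bounded Lipschitz $\varphi$, put $\Phi_T(x)=L_T(x)(\varphi)-\Lambda_{\rho(x)}(\varphi)$.

**Lemma 10.** *Let $\varepsilon>0$ and let $R$ be large. Almost surely, for all large $n$ and all $h$, at most $R^{n(1-h+\varepsilon)}$ nodes of generation $n$ contain a point $x$ with $\Phi_{R^n}(x)\ge h$.*

**Proof.** The function $\psi(r,a)=\log E'R^{\mathcal L_R(a+\sqrt r\beta')(\varphi)}$ is bounded and Lipschitz on $[r_K,1]\times\mathbb H_R$. Set
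$$Y_v=\nu_v(\varphi)\log R-\psi(r_v,a_v).$$
By (5) and the compactness of $K$, $Ee^{Y_v}\to1$ as the generation tends to infinity. Lemmas 1(i), 8 and 9 show that, for large $R$ and then large $n$,
$$\frac1{n\log R}\sum_{i\le n}Y_{z_i}\ge\Phi_{R^n}(x)-\frac\varepsilon2\qquad\text{for all }z\text{ and all }x\in z.$$
Apply Lemma 7 with $c=0$. ∎

The last lemma is the main step of the lower bound.

**Lemma 11.** *Let $h=I_{r_K}(\mu)<1$ and $0<\varepsilon<(1-h)/2$. There are a power of two $M$ and an integer $b\ge M^{1-h-2\varepsilon}$ with the following property. Almost surely, one can select $b$ of the $M$ children of every $M$-adic interval, and find $\tau<\infty$, such that*
$$\Big\|\int_{T'}^T\big(\delta_{S(t,x)/\sqrt t}-\mu\big)\frac{dt}t\Big\|\le15\,\varepsilon\log T\tag{6}$$
*whenever $T\ge T'\ge\tau$ are powers of $M$ and $x$ lies in a nested chain of selected intervals of lengths $1/(MT'),\dots,1/T$.*

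**Proof.** *Step 1: admissible nodes.* Fix $R$ so that $R^\varepsilon\ge2$ and Lemmas 2 and 8 hold, with $r_0=r_K$. Put $p_0=R^{-h-\varepsilon}$ and
$$F(w)=\min\big(1,(2-d(\mathcal L_R(w),\mu)/\varepsilon)_+\big),\qquad p(r,a)=E'F(a+\sqrt r\beta').$$
Call $v$ *poor* if $p(r_v,a_v)<p_0$. Call it *admissible* if it is poor or $F(a_v+\xi_v)>0$.

Apply Lemma 9 to $\chi=\min(1,(2-p/p_0)_+)$, whose mean is at most $\varepsilon$ by Lemma 2. Almost surely, the proportion of poor nodes among $z_1,\dots,z_n$ is at most $\varepsilon+o(1)$, uniformly in $z$.

*Step 2: fertile nodes.* Let $q=Rp_0/2$, so that $1<R^{1-h-2\varepsilon}\le q\le R$. For an integer $L$ put $m=\lceil\varepsilon L\rceil$, $M=R^L$ and $b=\lceil q^L\rceil$. A descendant of $w$ at depth $L$ is *good* if its ancestors at depths $m+1,\dots,L$ are admissible. The node $w$ is *fertile* if it has at least $b$ good descendants. We claim that, as the generation of $w$ tends to infinity,
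$$\limsup P(w\text{ is not fertile})\le Le^{-cR^m},\tag{7}$$
with $c>0$ independent of $L$.

Fertility is an open condition on the finitely many variables $(r_v,a_v,\xi_v)$. By compactness of $K$ and the portmanteau theorem, it suffices to prove the bound for the Gaussian limit in (5).

Fix a depth $j$ and write $V_k=V_{j,kR^{-j}}$. For real numbers $c_k$ and $s\in[1,R]$,
$$\mathrm{Var}\sum_kc_kV_k(s)\le\int\varpi_x(d\lambda)\int_0^R\Big|\sum_kc_ke^{i\lambda ks'/R}\Big|^2ds'\le8R\sum_kc_k^2.\tag{8}$$
The last step is Parseval's identity, since the sum has period $2\pi R/\lambda\le2\pi R$. By the Cauchy–Schwarz inequality in $s$, the covariance operator of $(V_k)_k$ in $\bigoplus_k\mathbb H_R$ has norm at most $8R^2$.

Retain all $R^m$ nodes at depth $m$, and afterwards the admissible children of retained nodes. Suppose that $n\ge R^m$ nodes are retained at depth $j-1$. Condition on $U$ and on $V$ up to time $R^{j-1}$. This leaves the law of $(V_k)_k$ unchanged.

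If $p(r,\sqrt{1-r}\,U_j)<p_0$, all $Rn$ children are admissible. Otherwise the number of admissible children is at least
$$\sum_kF(\sqrt{1-r}\,U_j+\sqrt r\,V_k),$$
the sum running over these $Rn$ children. This sum has mean at least $2qn$, and its Lipschitz constant in $(V_k)_k$ is at most $C\sqrt{Rn}$. By Gaussian concentration it is at least $qn$, except with probability $e^{-cn}$.

Iterating, at least $R^mq^{L-m}\ge q^L$ nodes are retained at depth $L$, outside an event of probability $Le^{-cR^m}$. This proves (7).

*Step 3: every branch is mostly fertile.* Take $L$ so large that $m\le2\varepsilon L$ and $Le^{-cR^m}\le M^{-1/\varepsilon}$. Apply Lemma 7 in base $M$ to
$$Y_v=\varepsilon^{-1}\log M\cdot\mathbf 1\{\text{the }M\text{-adic parent of }v\text{ is not fertile}\},$$
for which $\limsup Ee^{Y_v}\le2$. Almost surely, the proportion of infertile nodes along an $M$-adic branch is at most $2\varepsilon+o(1)$, uniformly over branches.

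Select $b$ good children of each fertile interval, and any $b$ children of each other interval. Consider the $R$-adic nodes of a selected chain whose windows lie in $[T',T]$. Discard those that are poor, those in the first $m$ depths of a block, and those in the block of an infertile interval. At most $(5\varepsilon+o(1))\log_RT$ nodes are discarded, and all others satisfy $d(\nu_v,\mu)<2\varepsilon$. Lemma 8, used at $T$ and at $T'$, now gives (6) for large $T'$. ∎

**Proof of Theorem 5.** *Upper bounds.* Let $\mathcal D$ be the countable set of continuous piecewise linear functions with rational vertices that are constant near $\pm\infty$. Every bounded Lipschitz function is a bounded pointwise limit, from below, of elements of $\mathcal D$. As $\Lambda_r$ is monotone, the supremum defining $I_r$ may be restricted to $\mathcal D$.

Apply Lemma 10 for all $\varphi\in\mathcal D$, all rational $\varepsilon$ and all $K$. Recall that $d(L_T,L_{R^n})\le2/n$ for $R^n\le T\le R^{n+1}$. Almost surely, $\limsup_T\Phi_T(x)\le1$ for every $x$. The usual covering arguments also give, for every $h<1$,
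$$\dim_{\rm H}\{\limsup\Phi_T>h\}\le1-h,\qquad\dim_{\rm P}\{\liminf\Phi_T>h\}\le1-h.\tag{9}$$

Take $\varphi(y)=\min(|y|,k)$. By Lemma 1(iii), $\limsup L_T(x)(\varphi)\le4$ for every integer $k$. This proves tightness, and (a) follows.

Since $\Lambda_{\rho(x)}\le\Lambda_r$ on $J$ when $r=\sup_J\rho$, (9) gives the upper bounds in (c). If $\mathrm{Lim}(x)$ contains some $\mu\ne\gamma$, then $I_{\rho(x)}(\mu)>0$. So $x$ lies in one of countably many sets of dimension less than one. This proves the first half of (b).

*Lower bounds.* Fix $K$ and write $I=I_{r_K}$. For each rational $h<1$ choose a countable dense subset of $\{I\le h\}$. Almost surely, Lemma 11 applies to all these laws and all sufficiently small rational $\varepsilon$. The rest of the argument is deterministic.

Let $I(\mu)\le1$. By convexity, $I((1-s)\mu+s\gamma)\le(1-s)I(\mu)$. So our countable family contains laws $\mu_k\to\mu$ with $\limsup I(\mu_k)\le I(\mu)$. Choose suitable $\varepsilon_k\to0$, and let $M_k,b_k,\tau_k$ be given by Lemma 11. Choose $T_k\ge\tau_{k+1}$, a power of both $M_k$ and $M_{k+1}$, with
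$$\log T_k\ge k\max(\log T_{k-1},\log M_{k+1}).$$
Start from one dyadic interval of length $1/T_1$. Pass from length $1/T_{k-1}$ to length $1/T_k$ by repeatedly keeping the children selected for $\mu_k$. This defines a nonempty compact set $\mathcal C\subset K$.

For $x\in\mathcal C$ and $T_k\le T\le T_{k+1}$, (6) gives
$$d(L_T(x),\mu)\le\frac{2\log T_{k-1}+2\log M_{k+1}}{\log T}+\sum_{j=k}^{k+1}\big(15\varepsilon_j+d(\mu_j,\mu)\big)\longrightarrow0 .$$
Thus $\mathcal C\subset\mathcal E(\mu)$. At a scale $1/T$ of the construction, at least $T^{1-I(\mu)-o(1)}$ intervals are kept. Consecutive scales differ by a factor $T^{o(1)}$. Split mass equally among the kept children. The mass distribution principle gives $\dim_{\rm H}\mathcal C\ge1-I(\mu)$.

This proves (d). It also proves the lower bounds in (c), because $K\subset J$ can be chosen with $r_K$ arbitrarily close to $\sup_J\rho$, and $I_r(\mu)$ is continuous in $r$ by Lemma 1(ii).

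*Generic parameters.* If $I_{r_K}(\mu)\le1$, the set $\{x\in K:\mu\in\mathrm{Lim}(x)\}$ is dense in $K$ by (d). It is a $G_\delta$ because each $L_T$ is continuous in $x$. Use this for every $K$ and a countable dense set of such $\mu$. For $x$ outside a meagre set, the closed set $\mathrm{Lim}(x)$ then contains $\{I_{r_K}\le1\}$ for all $K\ni x$.

If $I_{\rho(x)}(\mu)\le1$ and $0<s<1$, then $I_{r_K}((1-s)\mu+s\gamma)\le(1-s)\rho(x)/r_K\le1$ for short $K\ni x$. Letting $s\to0$ gives $\mu\in\mathrm{Lim}(x)$, which completes (b). ∎

**Proof of Corollary 6.** Let $\zeta_k'$ be $\zeta_k\mathbf 1\{|\zeta_k|\le\sqrt k\}$ minus its mean. Take $A=0$ and $D(t,x)=\sqrt2\sum_{k\le t}\zeta'_k\cos kx$. Almost surely only finitely many terms are truncated, and the subtracted means are $o(k^{-1/2})$. So the sums change by $o(\sqrt t)$, uniformly in $x$.

Since $E|\zeta_k'|^p\le2^pk^{p/2-1}$, Rosenthal's inequality gives (C2) with $\eta=1$. Lindeberg's theorem and the identity $2\cos kx\cos ky=\cos k(x-y)+\cos k(x+y)$ give (C3) with $\rho=1$ and $\varpi_x=\delta_1$. Apply Theorem 5 and Remark 4. ∎

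## 4. Application to estimators for the fractional Ornstein–Uhlenbeck process

### 4.1 Sampled stationary processes

We use the sampling frequency $x=1/\Delta>0$ as parameter. Let $W$ be a two-sided Brownian motion. Let $\mathcal F_{s,t}$ be generated by its increments in $[s,t]$, and put $\mathcal F_t=\mathcal F_{-\infty,t}$. Conditional expectations with respect to these $\sigma$-fields commute.

Let $Y^x_t$ be centred and jointly continuous in $(t,x)$. Assume that $Y_0^x$ is $\mathcal F_0$-measurable and that $Y^x_t$ is obtained from it by shifting the increments of $W$ by $t$. Call this family *regular* if there is $\eta>0$ such that, for every $p\ge2$ and compact $K\subset(0,\infty)$, uniformly in $x,y\in K$, $|u|\le1$ and $t\ge1$,
$$\|Y_0^x\|_p\le C,\qquad\|Y^x_u-Y^y_0\|_p\le C(|u|+|x-y|)^\eta,\tag{10}$$
$$\|Y^x_t-E[Y^x_t\mid\mathcal F_{0,t}]\|_p\le Ct^{-\eta},\qquad\|E[Y^x_t\mid\mathcal F_0]\|_p\le Ct^{-1/2-\eta}.\tag{11}$$
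Put $c_x(t)=EY^x_0Y^x_t$ and
$$\sigma^2(x)=\frac1x\sum_{k\in\mathbb Z}c_x(k/x),\qquad\sigma_0^2(x)=\int_{\mathbb R}c_x(t)\,dt .$$
These are the asymptotic variances, per unit time, under discrete and continuous observation. Their convergence is part of the proof below.

**Theorem 12.** *Let $Y$ be regular, with $\sigma^2(x)>\sigma_0^2(x)$ for all $x$, and let $\rho=1-\sigma_0^2/\sigma^2$. Almost surely, the averages (1) of*
$$G_n(x)=\frac1{\sigma(x)\sqrt{nx}}\sum_{l\le n}Y^x_{l/x}$$
*have property $\mathrm{MF}(\rho)$, and $\sum_{l\le n}Y^x_{l/x}=O(n^{3/5})$ for every $x$.*

We use a mixingale inequality in the manner of McLeish [18].

**Lemma 13.** *Let $p\ge2$ and let $Z_k$ be adapted to a filtration $(\mathcal G_k)_{k\in\mathbb Z}$. Suppose that $\|Z_k\|_p\le\delta\le C$ and $\|E[Z_k\mid\mathcal G_{k-m}]\|_p\le Cm^{-1/2-\eta}$ for $m\ge1$. Then*
$$\Big\|\max_{j\le n}\Big|\sum_{k\le j}Z_k\Big|\Big\|_p\le C'\delta^{2\eta/(1+2\eta)}\sqrt n .$$

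**Proof.** Write $Z_k$ as the sum of the terms $E[Z_k\mid\mathcal G_{k-m}]-E[Z_k\mid\mathcal G_{k-m'}]$ over $(m,m')=(0,1),(1,2),(2,4),\dots$. For a fixed pair, these terms are martingale differences along each residue class of $k$ modulo $m'$. By Burkholder's inequality they contribute at most $C\sqrt{nm'}\min(\delta,m'^{-1/2-\eta})$. Sum over the pairs. ∎

Lemma 13 also applies to time integrals, which are averages of sums over shifted grids.

**Proof of Theorem 12.** *Step 1: covariances.* Let $\Pi_j=E[\cdot\mid\mathcal F_{j/x}]-E[\cdot\mid\mathcal F_{(j-1)/x}]$. Orthogonality and (11) give
$$\sum_{m\le j<2m}\|\Pi_{-j}Y^x_{v/x}\|_2\le Cm^{-\eta},\qquad v\in[0,1].$$
By stationarity, $|c_x((k+v)/x)|\le\sum_j\|\Pi_jY^x_0\|_2\|\Pi_{j-k}Y^x_{v/x}\|_2$. Hence
$$\sum_{|k|\ge m}|c_x((k+v)/x)|\le Cm^{-\eta}.$$
Therefore $g_x(v)=x^{-1}\sum_kc_x((k+v)/x)$ is jointly continuous, even and $1$-periodic in $v$. This tail bound and (10) also show that $\sigma^2(x)=g_x(0)$ is locally Hölder continuous.

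The Fourier coefficients of $g_x$ are $\hat c_x(jx)\ge0$, where $\hat c_x(\omega)=\int c_x(t)e^{-2\pi i\omega t}dt$. Thus
$$g_x(v)=\sigma_0^2(x)+2\sum_{j\ge1}\hat c_x(jx)\cos2\pi jv .\tag{12}$$

*Step 2: independent blocks.* Let $e(s)=\min(1,s_+)$ and
$$S^0(t,x)=\frac1x\sum_{l\ge1}e(tx-l)\,Y^x_{l/x},\qquad A^0(t,x)=\int_0^tY^x_s\,ds .$$
Consider their increments over an interval $[t',t]$ of length $h\ge1$, in the supremum norm over that interval. Lemma 13 and (10) give the following $L^p$ bounds, with $\eta_1>0$ independent of $p$.

- Both increments are $O(\sqrt h)$.
- Changing $x$ to $y$ changes the increment of $S^0$ by $O(\sqrt h\,(t|x-y|)^{\eta_1})$.
- Changing $x$ to $y$ changes the increment of $A^0$ by $O(\sqrt h\,|x-y|^{\eta_1})$.

For the second bound we may assume $t|x-y|\le1$. We apply the lemma to $Y^x_{l/x}/x-Y^y_{l/y}/y$. At any time, at most three of the weights differ, each by at most $t|x-y|$.

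Let $t_k=k^q$ and $h_k=t_k-t_{k-1}$, with an integer $q\ge2$ to be chosen. Let $\mathsf s_k(x),\mathsf a_k(x)$ be the increments of $S^0,A^0$ on $[t_{k-1},t_k]$. Let $\bar{\mathsf s}_k,\bar{\mathsf a}_k$ be their conditional expectations given $\mathcal F_{t_{k-1},t_k}$, in versions continuous in $x$.

Since conditional expectations commute, the variables $Y^x_s-E[Y^x_s\mid\mathcal F_{t_{k-1},t_k}]$, $s\le t_k$, are adapted and still satisfy the second bound in (11). By the first bound, they have norm $O(h_k^{-\eta/2})$ when $s\ge t_{k-1}+\sqrt{h_k}$. Apply Lemma 13 separately before and after this time. After decreasing $\eta_1$, independently of $p$ and $q$, we obtain
$$\|\mathsf s_k-\bar{\mathsf s}_k\|_p+\|\mathsf a_k-\bar{\mathsf a}_k\|_p\le Ch_k^{1/2-\eta_1}.\tag{13}$$
Fix $q>2/\eta_1$ and define
$$S(t,x)=\frac1{\sigma(x)}\sum_{t_k\le t}\bar{\mathsf s}_k(x),\qquad A(t,x)=\frac1{\sigma(x)}\sum_{t_k\le t}\bar{\mathsf a}_k(x),\qquad D=S-A .$$
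Condition (C1) holds by construction. Condition (C2) follows from the three bounds above, Burkholder's inequality and the Hölder continuity of $\sigma$.

*Step 3: the local limit.* Let $y,y'\in K$ with $v=t_k(y-y')$ bounded. For the indices $l$ of block $k$,
$$l/y'=(l+v)/y+O(h_k/t_k).$$
By (10) and Lemma 13, replacing $Y^{y'}_{l/y'}$ by $Y^y_{(l+v)/y}$ changes $\mathsf s_k(y')$ by $o(\sqrt{h_k})$ in $L^2$. Step 1 then gives, uniformly,
$$E\,\mathsf s_k(y)\mathsf s_k(y')=h_k\big(g_y(v)+o(1)\big).$$
In the same way, $E\,\mathsf a_k(y)\mathsf s_k(y')$ and $E\,\mathsf a_k(y)\mathsf a_k(y')$ both equal $h_k(\sigma_0^2(y)+o(1))$. By (13) these relations also hold for the barred variables.

Since $h_k=o(t_k)$, summing over blocks produces Riemann sums, and Lyapunov's central limit theorem applies. In view of (12), we obtain (C3) with
$$\varpi_x=\frac2{\sigma^2(x)-\sigma_0^2(x)}\sum_{j\ge1}\hat c_x(jx)\,\delta_{2\pi j}.$$

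*Step 4: removing the blocks.* Put
$$Z_n(x)=\sup_{t_n\le t\le t_{n+1}}\Big|S^0(t,x)-\sum_{k\le n}\bar{\mathsf s}_k(x)\Big| .$$
With $\delta=1/(2q)$, Step 2 gives
$$\|Z_n(x)\|_p\le Cn\,t_n^{1/2-\eta_1}+C\sqrt{h_{n+1}}\le Ct_n^{1/2-\delta},$$
$$\|Z_n(x)-Z_n(y)\|_p\le C\sqrt{t_n}\,(t_n|x-y|)^{\eta_1}.$$
Cut $K$ into $O(t_n^2)$ cells of length $t_n^{-2}$, and use Kolmogorov's estimate in each cell. This gives $\|\sup_KZ_n\|_p\le Ct_n^{1/2-\delta+2/p}$. Taking $p$ large, the Borel–Cantelli lemma shows that $\sup_KZ_n=o(\sqrt{t_n})$ almost surely.

The same argument gives $\sup_K|S^0(t,\cdot)|=O(t^{3/5})$. From (10) and stationarity we also get $\sup_K|Y^x_t|=O(t^{1/10})$. Hence, almost surely and for every $x$,
$$\sup_{n/x\le t\le(n+1)/x}\big|G_n(x)-S(t,x)/\sqrt t\big|\longrightarrow0 .$$
The interval $[n/x,(n+1)/x]$ has $dt/t$-measure asymptotic to $1/n$. So Theorem 5 completes the proof. ∎

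### 4.2 The drift estimators

Let $X$ solve (2), with $H\in(0,1)$. The stationary solution $\bar X_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s$ is ergodic [6], and $X_t=\bar X_t-e^{-\theta t}\bar X_0$. Its spectral density $f$ is positive and continuous away from $0$. Let $\kappa(t)=E\bar X_0\bar X_t$, so that $\kappa(0)=\theta^{-2H}H\Gamma(2H)$.

With $\Psi(m)=(m/(H\Gamma(2H)))^{-1/(2H)}$, the moment estimators [12, 13] are
$$\check\theta_n(\Delta)=\Psi\Big(\frac1n\sum_{k\le n}X_{k\Delta}^2\Big),\qquad\check\theta^{\,c}_T=\Psi\Big(\frac1T\int_0^TX_s^2\,ds\Big).$$
The least squares estimator considered in [5] is
$$\tilde\theta_n(\Delta)=-\frac{\sum_{k\le n}X_{(k-1)\Delta}(X_{k\Delta}-X_{(k-1)\Delta})}{\Delta\sum_{k\le n}X^2_{(k-1)\Delta}}.$$
Its limit is $\theta_\Delta=(1-\phi)/\Delta$, where $\phi=\kappa(\Delta)/\kappa(0)$, and we centre it there. Note that $\theta_\Delta\sim\Delta^{2H-1}/(2\kappa(0))$ as $\Delta\to0$, which does not tend to $\theta$ when $H>1/2$. We do not use the discrete-time statements of [5], which centre this estimator at $\theta$.

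Consider the three families, with $x=1/\Delta$,
$$Y^{(1)}_t=\kappa(0)-\bar X_t^2,\qquad Y^{(2)}_t=\bar X_{t-\Delta}(\phi\bar X_{t-\Delta}-\bar X_t),\qquad Y^{(3)}_t=\frac1\Delta\int_{t-\Delta}^t\bar X_s^2\,ds-\bar X_t^2 .$$
Let $\sigma_i$ and $\rho_i$ be the functions that Theorem 12 associates with $Y^{(i)}$, viewed as functions of $\Delta$. For example,
$$\rho_1(\Delta)=1-\frac{\int\kappa(t)^2\,dt}{\Delta\sum_k\kappa(k\Delta)^2},$$
which equals $1-\tanh(\theta\Delta)/(\theta\Delta)$ when $H=1/2$. Put $s_i=\theta\sigma_i/(2H\kappa(0))$ for $i=1,3$, and $s_2=\sigma_2/(\Delta\kappa(0))$.

**Theorem 14.** *Almost surely, the averages (1) of the following sequences, indexed by $\Delta\in(0,\infty)$, have the stated property.*

1. *For $H<3/4$, $\sqrt{n\Delta}\,(\check\theta_n(\Delta)-\theta)/s_1(\Delta)$ has property $\mathrm{MF}(\rho_1)$.*
2. *For $H<3/4$, $\sqrt{n\Delta}\,(\tilde\theta_n(\Delta)-\theta_\Delta)/s_2(\Delta)$ has property $\mathrm{MF}(\rho_2)$.*
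3. *For every $H\in(0,1)$, $\sqrt{n\Delta}\,(\check\theta_n(\Delta)-\check\theta^{\,c}_{n\Delta})/s_3(\Delta)$ has property $\mathrm{MF}(1)$.*

**Proof.** *Regularity.* Insert the Mandelbrot–Van Ness representation of $B$ into $\bar X_t=\theta\int_0^\infty e^{-\theta u}(B_t-B_{t-u})\,du$. This gives $\bar X_t=\int_{-\infty}^t\mathsf k(t-s)\,dW_s$, with
$$\mathsf k(s)=c_H\,\theta\int_0^\infty e^{-\theta u}\big(s^{H-1/2}-(s-u)_+^{H-1/2}\big)\,du .$$
Split the integral at $u=s/2$. For large $s$ and bounded $u'$ we get $|\mathsf k(s)|\le Cs^{H-3/2}$ and $|\mathsf k(s+u')-\mathsf k(s)|\le Cs^{H-5/2}$. So the Gaussian variables $P_t=E[\bar X_t\mid\mathcal F_0]$ satisfy
$$\|P_t\|_p\le Ct^{H-1},\qquad\|P_{t+u'}-P_t\|_p\le Ct^{H-2}.$$

For $0\le s\le t$, consider the centred product of $\bar X_s$ and $\bar X_t$. Its conditional expectation given $\mathcal F_0$ is the centred product of $P_s$ and $P_t$. Its conditional expectation given $\mathcal F_{0,t}$ is the centred product of $\bar X_s-P_s$ and $\bar X_t-P_t$.

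The first norm in (11) is therefore $O(t^{H-1})$ in all three cases. The second is $O(t^{2H-2})$ for $Y^{(1)}$ and $Y^{(2)}$, which suffices when $H<3/4$. For $Y^{(3)}$ it is $O(t^{2H-3})$, which suffices for every $H<1$. Finally, (10) follows from $\|\bar X_u-\bar X_0\|_p\le C|u|^H$.

*Nondegeneracy.* Normalize $f$ by $\kappa(t)=\int e^{2\pi i\lambda t}f(\lambda)\,d\lambda$. Each family is a stationary quadratic form in $\bar X$ with a bounded, continuous, symmetric Fourier multiplier $\mathsf m$. For almost every $\omega$,
$$\hat c_x(\omega)=2\int|\mathsf m(\lambda,\omega-\lambda)|^2f(\lambda)f(\omega-\lambda)\,d\lambda .$$
At $\omega=x$, the modulus $|\mathsf m(\lambda,x-\lambda)|$ equals $1$, $|\cos(2\pi\lambda\Delta)-\phi|$ and $1$ in the three cases. So the right side is positive at $x$, and it is lower semicontinuous by Fatou's lemma. Since $\hat c_x$ is continuous, $\hat c_x(x)>0$, and (12) gives $\sigma^2>\sigma_0^2$.

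The integral $\int_0^TY^{(3)}_t\,dt$ is bounded in $L^2$. Hence $\sigma_0=0$ and $\rho_3\equiv1$ in the third case.

*Passage to the estimators.* By the ergodic theorem, $T^{-1}\int_0^T\bar X_s^2\,ds\to\kappa(0)$ almost surely. The last assertion of Theorem 12, applied to $Y^{(3)}$, then shows that almost surely $n^{-1}\sum_{k\le n}\bar X^2_{k\Delta}\to\kappa(0)$ for every $\Delta$.

Almost surely, $\bar X$ grows at most polynomially. So replacing $\bar X$ by $X$ changes each of our sums and integrals by $O(1)$, for every $\Delta$. We have $\Psi'(\kappa(0))=-\theta/(2H\kappa(0))$ and
$$\tilde\theta_n(\Delta)-\theta_\Delta=\frac{\sum_{k\le n}Y^{(2)}_{k\Delta}+O(1)}{\Delta\sum_{k\le n}X^2_{(k-1)\Delta}}.$$
Using the mean value theorem in cases 1 and 3, each of the three sequences takes the form $G_n/u_n+u_n'$. Here $G_n$ is the sequence of Theorem 12, and $u_n\to1$, $u_n'\to0$ for every $\Delta$. Theorem 12 and Remark 4 finish the proof. ∎

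Combining Theorem 14 with Lemma 1 gives the following explicit statements.

**Corollary 15.** *Almost surely, the following hold for every nonempty open interval $J\subset(0,\infty)$.*

(i) *In all three cases of Theorem 14, the ASCLT holds for almost every $\Delta\in J$. It fails on a residual subset of $J$ of Hausdorff dimension one.*

(ii) *In case $i$, for every $\Delta$, all limit points $\mu$ satisfy $W_1(\mu,\gamma)\le\sqrt{8\rho_i(\Delta)}$. If $m^2<8\sup_J\rho_i$, the steps in $J$ with limit $\mathcal N(m,1)$ have dimension $1-m^2/(8\sup_J\rho_i)$.*

(iii) *In case 3, the limit $\mathcal N(m,s^2)$ occurs for some step in $J$ if and only if $m^2+(s-1/s)^2\le8$. These steps then have dimension $1-\frac18\big(m^2+(s-1/s)^2\big)$.*

**Remark 16.** Let $v(T)=o(\sqrt T)$. Tightness in case 3 implies that, almost surely and for every $\Delta$, the sequence $v(n\Delta)(\check\theta_n(\Delta)-\check\theta^{\,c}_{n\Delta})$ tends to zero in logarithmic density. When $H\ge3/4$, the continuous estimator converges at such a slower rate [13]. At that rate, no choice of step separates the logarithmic averages of the two estimators.
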